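# Tight Bi-criterion Bounds for Robust Submodular Maximization and Pair-Dependent Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the bi-criterion guarantee of Cotter et al. (2018) can be improved under one matroid constraint. Given many monotone submodular objectives, their method brings a fraction $1-\frac{1}{e(1-\gamma)}$ of them to $\gamma$ times the max-min optimum, up to an arbitrarily small loss. We prove that beating this fraction by any constant is NP-hard for every $\gamma\in(0,1-1/e)$. This holds for explicit coverage functions under a cardinality constraint, and for groupings with size-limited blocks in which each pair of blocks has its own interaction function. For modular objectives under a partition matroid the guarantee can be improved. There we show that the optimal fraction is $1-e^{\gamma-1}$ for every $\gamma\in(0,1)$, unless NP = RP.

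## 1. Introduction

A robust grouping is judged by its worst block, or by its worst pair of blocks. On an expanded ground set, with monotone scores, this becomes the problem of maximizing the minimum of many monotone submodular functions. That problem has no positive approximation ratio unless P = NP (Krause et al., 2008).

Cotter et al. (2018) therefore keep the constraints and give up on some of the objectives. From an $\alpha$-approximation for a single submodular function, they obtain a solution in which a fraction

$$\frac{\alpha-\gamma}{1-\gamma} \tag{1}$$

of the objectives reach $\gamma$ times the optimum.

Eq. (1) comes from Markov's inequality, and there are two reasons to expect slack in it. The algorithm is never told $\gamma$, so one tuned to a particular $\gamma$ might do better. Moreover, equality requires almost every objective to be either just short of the threshold or fully satisfied. We construct instances on which no efficient algorithm can improve on that outcome, unless P = NP.

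Our contributions are:

1. **Eq. (1) is optimal at every point** under a cardinality constraint, where $\alpha=1-1/e$. It remains optimal if the algorithm's budget is multiplied by any constant $t>0$, where $\alpha=1-e^{-t}$ (Theorem 1).
2. **The bound holds for groupings** with pair-dependent union or symmetric-difference interactions (Theorem 2). It fails for union interactions when all pairs share one function and all blocks share one matroid (Section 4).
3. **Modular objectives have a different, exactly determined trade-off** under partition matroids (Theorems 3 and 4).

*Table 1. Optimal fraction of objectives reaching $\gamma\cdot\mathrm{OPT}$ under a partition matroid.*

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| Monotone submodular | 0.591 | 0.509 | 0.264 | 0.080 | 0 | 0 |
| Modular | 0.593 | 0.528 | 0.393 | 0.330 | 0.221 | 0.095 |

**Related work:** The truncation behind Eq. (1) is from the SATURATE algorithm of Krause et al. (2008). Wei et al. (2015) used it to guarantee a fraction of the blocks in a partition. Other relaxations return a union of feasible sets (Anari et al., 2019) or a distribution over them (Chen et al., 2017). With few objectives, all of them can reach nearly $1-1/e$. This holds for constantly many under a matroid (Chekuri et al., 2010), and for $o(\ell/\log^3\ell)$ under a size limit $\ell$ (Udwani, 2018).

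The closest lower bound is that of Feige (1998) for maximum coverage. Treating each item as an objective rules out fractions above $1-1/e$, and treating the whole instance as one objective rules out $\gamma>1-1/e$. These match Eq. (1) only at its two ends. Barman et al. (2021) give tight bounds for concave functions of coverage counts, but a threshold is not concave. We know of no earlier bound matching Eq. (1) at any interior point.

Our coverage gadget is a form of Feige's partition system. The new step is to let each objective fix a random part of the gadget's randomness and average over the rest. The resulting distribution, a constant plus a rare large jump, is also extremal in an inequality of Dance (2014), on which our modular algorithm relies.

## 2. The Bi-criterion Guarantee

An instance consists of a ground set $V$, a feasible family $\mathcal I$, and monotone submodular functions $f_1,\dots,f_M$ with $f_i(\emptyset)=0$. Define

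$$\mathrm{OPT}=\max_{S\in\mathcal I}\min_i f_i(S),\qquad \mathrm{sat}(S,y)=\frac{|\{i:f_i(S)\ge y\}|}{M}.$$

An *explicit coverage function* is given by a list of subsets of $V$. Its value on $S$ is the fraction of listed subsets that $S$ meets.

We rederive Eq. (1) in this notation. For $0<\tau\le\mathrm{OPT}$, the submodular function $\frac1M\sum_i\min\{f_i,\tau\}$ has maximum $\tau$. If $S$ is an $\alpha$-approximate maximizer and $\phi=\mathrm{sat}(S,\gamma\tau)$, then $\alpha\tau\le\phi\tau+(1-\phi)\gamma\tau$. This rearranges to Eq. (1). Bisection brings $\tau$ as close to OPT as desired.

For one matroid we may take $\alpha=1-1/e$ (Calinescu et al., 2011). If OPT is defined by a size limit $\ell$ and the algorithm may choose $t\ell$ elements, the greedy algorithm gives $\alpha=1-e^{-t}$. The guaranteed fraction is then

$$\phi_t(\gamma)=\max\left\{0,\;1-\frac{e^{-t}}{1-\gamma}\right\}. \tag{2}$$

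## 3. A Matching Lower Bound

All proofs are in Appendix A.

### 3.1. Label Cover

A label cover instance has a biregular bipartite multigraph $(U,W,E)$, alphabets $\Gamma$ for $U$ and $\Sigma$ for $W$, and a map $\rho_e:\Sigma\to\Gamma$ on each edge. A labeling $\sigma$ satisfies $e=(u,w)$ if $\rho_e(\sigma(w))=\sigma(u)$. The *value* is the largest fraction of edges that one labeling satisfies.

For every $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

Write $e\sim u$ for a uniformly random edge at $u$, and $w(e)$ for its endpoint in $W$. If $u$ is uniform, then so is $w(e)$.

Because our criterion is a threshold, an algorithm could gain by abandoning a few objectives to give the others slightly more budget. The next lemma prevents this. It pads questions with irrelevant coordinates, in the spirit of Feige & Kilian (2000).

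**Lemma 1.** *For every $\delta>0$ and integer $D\ge1$, the above hardness holds for instances in which every $h:W\to[0,1]$ satisfies*

$$\mathbb E_u\big|\mathbb E_{e\sim u}h(w(e))-\mathbb E_w h(w)\big|\le D^{-1/2}. \tag{3}$$

Take $V=W\times\Sigma$ and $\ell=|W|$. For an edge $e$ and a label $b\in\Gamma$, define the *probe*

$$P(e,b)=\{(w(e),a):\rho_e(a)=b\}.$$

For $S\subseteq V$, define

$$n_w=|\{a:(w,a)\in S\}|,\qquad L_e=\{b:S\cap P(e,b)\ne\emptyset\},\qquad q_u(b)=\Pr_{e\sim u}\{b\in L_e\}.$$

Observe that $|L_e|\le n_{w(e)}$, and that $\mathbb E_w n_w\le t$ whenever $|S|\le t\ell$.

**Lemma 2.** *Suppose that the value is at most $\delta$ and $|S|\le t\ell$. Put $\kappa=(2t+1)\delta^{1/3}$. For uniform $u$ and independent $e,e'\sim u$,*

$$\Pr\{L_e\cap L_{e'}\neq\emptyset\}\le\kappa\qquad\text{and}\qquad \mathbb E_u\max_b q_u(b)\le\sqrt\kappa .$$

### 3.2. The Objectives

Fix a rational $s\in(0,1]$ and an integer $k\ge2$. An objective is indexed by $\omega=(u,T,(e_b)_{b\in\Gamma})$, drawn as follows:

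1. Choose $u\in U$ uniformly.
2. Put each $b\in\Gamma$ into $T$ independently with probability $s$.
3. Choose $e_b\sim u$ independently for each $b$.

The labels outside $T$ define a set that is fixed once $\omega$ is known:

$$H_\omega=\bigcup_{b\notin T}P(e_b,b).$$

The labels in $T$ define a set that is still random. Draw fresh independent edges $e^1,\dots,e^k\sim u$ and a uniform map $z:\Gamma\to[k]$, and let

$$C=\bigcup_{b\in T}P(e^{z(b)},b).$$

With probabilities taken over $C$ alone, define

$$g_{u,T}(S)=\Pr\{S\cap C\ne\emptyset\},\qquad f_\omega(S)=\Pr\{S\cap(H_\omega\cup C)\neq\emptyset\}. \tag{4}$$

Thus $f_\omega(S)=1$ if $S$ meets $H_\omega$, and $f_\omega(S)=g_{u,T}(S)$ otherwise.

Since $s$, $k$ and $|\Gamma|$ are constants, both $\omega$ and $C$ can be generated from uniform sample spaces of polynomial size. Each $f_\omega$ is therefore an explicit coverage function. We list one objective per sample point for $\omega$, so that $\mathrm{sat}(S,\gamma)=\Pr_\omega\{f_\omega(S)\ge\gamma\}$.

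A satisfying labeling obtains value 1 whether or not the label of $u$ falls in $T$. When the label cover value is small, any solution is spread over many labels. An $s$ fraction of its budget then goes to $g_{u,T}$ and the remainder to $H_\omega$. The next two lemmas bound what each part achieves.

**Lemma 3.** *Under the assumptions of Lemma 2,*

$$\Pr_\omega\{S\cap H_\omega\ne\emptyset\}\le1-e^{-(1-s)t}+\sqrt\kappa.$$

**Lemma 4.** *Under the assumptions of Lemma 2 and Eq. (3),*

$$\mathbb E_{u,T}\big(g_{u,T}(S)-(1-e^{-st})\big)^+\le\zeta,\qquad\text{where }\ \zeta=k^2\kappa+\frac1k+\sqrt{\frac tk}+\frac{k}{\sqrt D}.$$

We choose $s$ so that $1-e^{-st}$ is just below $\gamma$. The budget that goes to $g_{u,T}$ is then wasted.

**Theorem 1.** *Fix $t>0$, $\gamma\in(0,1)$ and $\epsilon>0$. Given $\ell$ and explicit coverage functions $f_1,\dots,f_M$, it is NP-hard to distinguish the following cases:*

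- *(Yes) Some $S$ with $|S|=\ell$ has $f_i(S)=1$ for every $i$.*
- *(No) Every $S$ with $|S|\le t\ell$ has $\mathrm{sat}(S,\gamma)\le\phi_t(\gamma)+\epsilon$.*

*Under randomized reductions, this holds with $M=O(\ell)$, where the constant depends on $t,\gamma,\epsilon$.*

Since sat can be evaluated, a polynomial-time algorithm that beats Eq. (2) by a constant would imply P = NP. A randomized one that does so in expectation would imply NP = RP.

## 4. Cross-Block Interactions

Consider choosing blocks $A_1,\dots,A_m\subseteq V$ of size at most $\ell$ to maximize $\min_{i<j}f_{ij}(A_i\cup A_j)$, where each $f_{ij}$ is monotone submodular. On $V\times[m]$, the size limits form one matroid, and every term is monotone submodular by Lemma 2 of Cotter et al. (2018). Their method therefore satisfies a fraction $\phi_1(\gamma)$ of the pairs. This too is optimal.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. Given $m$, $\ell$ and an explicit coverage function $f_{ij}$ for each pair, it is NP-hard to distinguish the following cases:*

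- *(Yes) Some pairwise disjoint blocks of size $\ell$ have $f_{ij}(A_i\cup A_j)=1$ for every pair.*
- *(No) For any blocks of size at most $\ell$, disjoint or not, at most a fraction $\phi_1(\gamma)+\epsilon$ of the pairs have $f_{ij}(A_i\cup A_j)\ge\gamma$.*

*The same holds with $\triangle$ in place of $\cup$.*

Some heterogeneity is necessary. Suppose that all union terms use one function, and that the only constraint is one matroid imposed on each block separately. Solve the problem for $r=\min\{m,\lceil1/\epsilon\rceil\}$ blocks, whose optimum is no smaller. There are now constantly many objectives, so the algorithm of Chekuri et al. (2010) brings all of them to $(1-1/e-\epsilon)\mathrm{OPT}$. Copying these blocks evenly to obtain $m$ blocks spoils at most an $\epsilon$ fraction of the pairs.

## 5. Curvature and Modular Objectives

A function has *curvature* at most $c$ if $f(S\cup\{v\})-f(S)\ge(1-c)f(\{v\})$ whenever $v\notin S$. Modular functions have $c=0$. Truncation does not preserve curvature, so the argument of Section 2 gains nothing from it. Our construction limits what any other method could gain.

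**Theorem 3.** *Fix a rational $c\in[0,1]$, $\gamma\in(0,1-c/e)$ and $\epsilon>0$. Let $s^*\in(0,1)$ solve*

$$(1-c)s^*+c(1-e^{-s^*})=\gamma.$$

*For explicitly given monotone submodular objectives of curvature at most $c$, under a partition matroid with unit capacities, it is NP-hard to distinguish the following cases:*

- *(Yes) $\mathrm{OPT}\ge1$.*
- *(No) Every independent $S$ has $\mathrm{sat}(S,\gamma)\le1-e^{s^*-1}+\epsilon$.*

At $c=1$ this is $\phi_1(\gamma)$. At $c=0$ it is the strictly larger fraction $1-e^{\gamma-1}$, which we now attain. We use the following theorem of Dance (2014): if $Z$ is a sum of independent $[0,1]$-valued random variables and $\mathbb EZ=\nu$, then

$$\Pr\{Z\le1\}\le\max\{1+\nu,e\}\,e^{-\nu}. \tag{5}$$

**Lemma 5.** *Let $Y_1,\dots,Y_N\in[0,1]$ be independent, with $\sum_j\mathbb EY_j=\mu\le1$. For $0<y\le\mu$, we have $\Pr\{\sum_jY_j<y\}\le e^{y-\mu}$.*

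**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. For modular objectives with non-negative integer weights and any partition matroid, a randomized polynomial-time algorithm returns an independent $S$ such that, for every $i$,*

$$\Pr\{f_i(S)\ge\gamma\,\mathrm{OPT}\}\ge1-e^{\gamma-1}-\epsilon.$$

The expected satisfied fraction obeys the same bound. Repetition, as in Lemma 4 of Cotter et al. (2018), turns it into a high-probability guarantee with an arbitrarily small further loss.

## 6. Conclusions

For general monotone submodular objectives under one matroid, truncation followed by Markov's inequality is optimal at every threshold, unless P = NP. For modular objectives under partition matroids, the optimal fraction rises to $1-e^{\gamma-1}$. We have not shown that Theorem 3 is tight for $0<c<1$, or that Theorem 4 extends to all matroids. We also do not determine the trade-off under several matroids.

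---

*Table 2. Notation for the proofs.*

| Symbol | Meaning |
|---|---|
| $P(e,b)$ | Elements at $w(e)$ whose labels project to $b$ |
| $n_w$ | Number of elements of $S$ at $w$ |
| $L_e$ | Labels whose probe along $e$ meets $S$ |
| $q_u(b)$ | Probability that $b\in L_e$, for $e\sim u$ |
| $T$ | Random subset of $\Gamma$ of density $s$ |
| $H_\omega$, $C$ | Fixed and averaged parts of objective $\omega$ |
| $\kappa$, $\zeta$ | Error terms of Lemmas 2 and 4 |

## A. Proofs

We will twice use the following bound, for $x_1,\dots,x_N\in[0,\theta]$ and $\theta\le1$:

$$\prod_j(1-x_j)\ge\exp\Big(-\sum_jx_j\Big)-\theta. \tag{6}$$

It is trivial for $\theta=1$. Otherwise, put $y=\exp(-\sum_jx_j)$. Since $1-x_j\ge e^{-x_j/(1-\theta)}$, the product is at least $y^{1/(1-\theta)}$. The weighted AM–GM inequality gives $(1-\theta)y^{1/(1-\theta)}+\theta\ge y$, and Eq. (6) follows.

**Proof of Lemma 1.** Start from a hard instance, and replace $W$ by $W^D$ and $\Sigma$ by $\Sigma^D$. For each old edge $e=(u,w)$, each $j\in[D]$, and each tuple $\mathbf w$ with $w_j=w$, create an edge $(u,\mathbf w)$ with the map $\mathbf a\mapsto\rho_e(a_j)$. The new instance is biregular and has polynomial size.

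A satisfying labeling extends coordinatewise. Conversely, fixing $j$ and the other $D-1$ coordinates gives a copy of the old instance. These copies partition the new edges, so the value does not increase.

For $h:W^D\to[0,1]$, let $h_j(w)=\mathbb E[h\mid w_j=w]-\mathbb Eh$. The functions $\mathbf w\mapsto h_j(w_j)$ are the projections of $h-\mathbb Eh$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb Eh_j^2\le\operatorname{Var}h\le1$.

The average of $h-\mathbb Eh$ over the new edges at $u$ equals $\frac1D\sum_j\mathbb E_{e\sim u}h_j(w(e))$, where $e$ ranges over the old edges. By Jensen's inequality, its mean square over $u$ is at most $\frac1D\sum_j\mathbb Eh_j^2\le1/D$. Cauchy–Schwarz gives Eq. (3). □

**Proof of Lemma 2.** Form a random labeling, making all choices independently. Label $w$ by a uniform $a$ with $(w,a)\in S$. Label $u$ by drawing $e'\sim u$ and taking a uniform member of $L_{e'}$. Use an arbitrary label whenever the relevant set is empty.

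Let $N=\delta^{-1/3}$. If $L_e\cap L_{e'}\ne\emptyset$ and $n_{w(e)},n_{w(e')}\le N$, then $e$ is satisfied with conditional probability at least $N^{-2}$. By Markov's inequality, each of the two counts exceeds $N$ with probability at most $t/N$. Therefore

$$\delta\ge N^{-2}\big(\Pr\{L_e\cap L_{e'}\ne\emptyset\}-2t/N\big),$$

which is the first claim. For fixed $u$, the two lists intersect with probability at least $\max_bq_u(b)^2$. The second claim follows by Cauchy–Schwarz. □

**Proof of Lemma 3.** Given $u$, the events "$b\notin T$ and $b\in L_{e_b}$" are independent, with probabilities $(1-s)q_u(b)$. The set $S$ misses $H_\omega$ exactly when none occurs. By Eq. (6),

$$\Pr\{S\cap H_\omega=\emptyset\}\ge\mathbb E_u\exp\Big(-(1-s)\sum_bq_u(b)\Big)-\mathbb E_u\max_bq_u(b).$$

We have $\mathbb E_u\sum_bq_u(b)=\mathbb E_e|L_e|\le t$. By Jensen's inequality and Lemma 2, the right side is at least $e^{-(1-s)t}-\sqrt\kappa$. □

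**Proof of Lemma 4.** For edges $e^1,\dots,e^k$ at $u$, define

$$L=\bigcup_jL_{e^j},\qquad K=|L|,\qquad K_T=|L\cap T|.$$

Let $I$ be the indicator that two of the $k$ lists intersect.

If $I=0$, each $b\in L\cap T$ lies in exactly one list. The probability over $z$ that $S$ misses $C$ is then $(1-1/k)^{K_T}$. By Eq. (6), and since $e^{-x}$ is 1-Lipschitz on $x\ge0$, in all cases

$$\Pr_z\{S\cap C=\emptyset\}\ge e^{-sK/k}-\Delta,\qquad\text{where }\ \Delta=I+\frac1k+\frac{|K_T-sK|}{k}.$$

Lemma 2 gives $\mathbb EI\le k^2\kappa$. Given the edges, $K_T$ is binomial with mean $sK$ and variance at most $K$. Also, $\mathbb EK\le kt$. Averaging over $u$, $T$ and the edges therefore gives

$$\mathbb E\Delta\le k^2\kappa+1/k+\sqrt{t/k}. \tag{7}$$

Now put $h(w)=e^{-sn_w/k}$ and $\bar h_u=\mathbb E_{e\sim u}h(w(e))$. We have $K\le\sum_jn_{w(e^j)}$, and the edges are independent given $u$. Hence

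$$\mathbb E[e^{-sK/k}\mid u]\ge\bar h_u^{\,k}\ge(\mathbb Eh)^k-k|\bar h_u-\mathbb Eh|\ge e^{-st}-k|\bar h_u-\mathbb Eh|.$$

The second step uses that $x^k$ is $k$-Lipschitz on $[0,1]$, and the third is Jensen's inequality. Consequently, for every $u$ and $T$,

$$g_{u,T}(S)-(1-e^{-st})\le k|\bar h_u-\mathbb Eh|+\mathbb E[\Delta\mid u,T].$$

The right side is non-negative. By Eqs. (3) and (7), its expectation is at most $\zeta$. □

**Proof of Theorem 1.** Choose a rational $s\in(0,1]$ such that

$$\eta:=\gamma-(1-e^{-st})>0\qquad\text{and}\qquad1-e^{-(1-s)t}\le\phi_t(\gamma)+\epsilon/2.$$

If $\gamma>1-e^{-t}$, then $s=1$ works. Otherwise, take $s$ slightly below $\frac1t\ln\frac1{1-\gamma}$.

Choose $k$ large, and then $D$ large and $\delta$ small, so that $\sqrt\kappa+\zeta/\eta\le\epsilon/2$. Build the objectives of Eq. (4) from an instance of Lemma 1.

If $\sigma$ satisfies every edge, take $S=\{(w,\sigma(w)):w\in W\}$. This set meets $P(e,\sigma(u))$ for every $u$ and every edge $e$ at $u$. If $\sigma(u)\notin T$, it meets $H_\omega$. If $\sigma(u)\in T$, it meets every outcome of $C$. In both cases $f_\omega(S)=1$.

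Suppose instead that the value is at most $\delta$, and let $|S|\le t\ell$. For $f_\omega(S)\ge\gamma$ to hold, either $S$ meets $H_\omega$ or $g_{u,T}(S)\ge\gamma$. Lemmas 3 and 4 and Markov's inequality give

$$\mathrm{sat}(S,\gamma)\le1-e^{-(1-s)t}+\sqrt\kappa+\zeta/\eta\le\phi_t(\gamma)+\epsilon.$$

For the last claim, keep $M=\lceil(|V|+2)/\epsilon^2\rceil$ independently sampled objectives. Since $|V|=|\Sigma|\ell$, we have $M=O(\ell)$. The Yes case is preserved. By Hoeffding's inequality, the probability that $\mathrm{sat}(S,\gamma)$ grows by more than $\epsilon$ for some $S$ is at most $2^{|V|}e^{-2\epsilon^2M}<1/3$. Rescaling $\epsilon$ completes the proof. □

**Proof of Theorem 2.** Take an instance of Theorem 1 with ground set $V_0$, $t=1$, and error $\epsilon/2$. Index its objectives by $\mathbb Z_M$. Let $r=\lceil2\ell/\epsilon\rceil$, $m=2rM+1$ and $V=V_0\times\mathbb Z_m$.

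Each unordered pair of block indices has a unique representation $\{i,i+d\}$ with $i\in\mathbb Z_m$ and $1\le d\le rM$. Give this pair the coverage function

$$X\mapsto f_{d\bmod M}\big(\{v:(v,i)\in X\}\big).$$

In the Yes case, the disjoint blocks $A_i=S\times\{i\}$ give every pair value 1.

In the No case, take any blocks of size at most $\ell$, and put $S_i=\{v:(v,i)\in A_i\}$. Call $\{i,i+d\}$ *exceptional* if $A_{i+d}$ meets $V_0\times\{i\}$. Each block meets at most $\ell$ copies of $V_0$. Hence at most $m\ell$ of the $mrM$ pairs are exceptional, a fraction of at most $\epsilon/2$.

Every other pair has value $f_{d\bmod M}(S_i)$. For fixed $i$, each objective occurs for exactly $r$ values of $d$. So at most a fraction $\phi_1(\gamma)+\epsilon/2$ of all pairs are non-exceptional and reach $\gamma$.

Replacing $\cup$ by $\triangle$ changes nothing for disjoint blocks, and cannot increase any value. □

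**Proof of Theorem 3.** Use the construction of Section 3 with $t=1$, under the partition matroid given by $n_w\le1$ for all $w$. Define

$$a_\omega(S)=|S\cap H_\omega|+\sum_{b\in T}\mathbb E_{e\sim u}|S\cap P(e,b)|,\qquad F_\omega=(1-c)a_\omega+cf_\omega.$$

The function $a_\omega$ is modular, and a union bound gives $f_\omega(\{v\})\le a_\omega(\{v\})$. Every marginal of $v$ under $F_\omega$ is thus at least $(1-c)a_\omega(\{v\})\ge(1-c)F_\omega(\{v\})$. Hence $F_\omega$ has curvature at most $c$. We take the functions $F_\omega$ as our objectives.

For the set $S$ given by a satisfying labeling, $f_\omega(S)=1$ as before. The label $\sigma(u)$ contributes at least 1 to one of the two terms of $a_\omega(S)$. Therefore $\mathrm{OPT}\ge1$.

Suppose that the value is at most $\delta$ and that $S$ is independent. Then $|S\cap P(e,b)|\le1$ and $\sum_bq_u(b)\le1$. If $S$ misses $H_\omega$, then

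$$F_\omega(S)=(1-c)Q+c\,g_{u,T}(S),\qquad\text{where }\ Q=\sum_{b\in T}q_u(b).$$

Given $u$, the variable $Q$ has mean at most $s$ and variance at most $\sum_bq_u(b)^2\le\max_bq_u(b)$. Lemma 2 and Cauchy–Schwarz give $\mathbb E(Q-s)^+\le\kappa^{1/4}$.

Choose a rational $s\in(0,s^*)$ within $\epsilon/2$ of $s^*$, and put $\eta=\gamma-(1-c)s-c(1-e^{-s})>0$. Lemmas 3 and 4 and Markov's inequality give

$$\mathrm{sat}(S,\gamma)\le1-e^{s-1}+\sqrt\kappa+(\kappa^{1/4}+\zeta)/\eta.$$

Choosing $k$, $D$ and $\delta$ in the same order as before makes this at most $1-e^{s^*-1}+\epsilon$. □

**Proof of Lemma 5.** For $\nu>0$ we have $e\nu\le e^\nu$, and also

$$\nu(1+\nu)\le1+\nu+\nu^2/2+\nu^3/6\le e^\nu.$$

The right side of Eq. (5) is therefore at most $1/\nu$.

Let $p_j=\Pr\{Y_j\ge y\}$, $p=\sum_jp_j$ and $x=\mu-p$. The sum can be below $y$ only on the event $B$ that every $Y_j<y$, and $\Pr\{B\}\le e^{-p}=e^{x-\mu}$. If $x\le y$ or $\Pr\{B\}=0$, we are done.

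Otherwise, condition on $B$. The variables $Y_j/y$ remain independent and lie in $[0,1]$. Since $\mathbb E[Y_j\mid Y_j<y]\ge\mathbb EY_j-p_j$, their means sum to at least $x/y$. Eq. (5) gives

$$\Pr\Big\{\sum_jY_j<y\Big\}\le e^{x-\mu}\cdot\frac yx\le e^{y-\mu}.$$

The last step holds because $y<x\le1$, and $xe^{-x}$ is increasing on $[0,1]$. □

**Proof of Theorem 4.** Fix a positive rational $\eta\le\min\{\epsilon/3,(1-\gamma)/2\}$. Call a part of the matroid *large* if its capacity exceeds $\eta^{-4}$.

We divide the decision into *slots*. Each element $v$ of a large part is a slot with options $\emptyset$ and $\{v\}$. Each other part is a single slot, whose options are its polynomially many independent subsets.

For an integer $\tau\ge1$, consider the linear program that asks for a distribution of an option $X_j$ in each slot $j$, subject to two conditions:

1. Every large part respects its capacity in expectation.
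2. For every $i$, we have $\sum_j\mathbb E\min\{f_i(X_j)/\tau,1\}\ge1$.

Feasibility is monotone in $\tau$, and an optimal set gives a solution whenever $\tau\le\mathrm{OPT}$. If $\tau=1$ is infeasible, then $\mathrm{OPT}=0$ and we return $\emptyset$. Otherwise, bisection finds the largest feasible $\tau$, which is at least OPT.

Draw the options independently, and replace each by $\emptyset$ independently with probability $\eta$. Then empty every large part that exceeds its capacity. The union $S$ of the remaining options is independent.

Fix $i$. Let $Y_j=\theta\min\{f_i(X_j)/\tau,1\}$, evaluated after the random replacement but before any part is emptied. Here $\theta\in(0,1]$ is chosen so that $\sum_j\mathbb EY_j=1-\eta$. By Lemma 5,

$$\Pr\Big\{\sum_jY_j<\gamma+\eta\Big\}\le e^{\gamma-1+2\eta}\le e^{\gamma-1}+2\eta.$$

Condition on the selection of an element in a large part of capacity $r$. The number of other selected elements in that part has mean at most $(1-\eta)r$ and variance at most $r$. By Chebyshev's inequality, the part is emptied with probability at most $1/(\eta^2r)\le\eta^2$.

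The total of the $Y_j$ lost to emptying thus has expectation at most $\eta^2$, and exceeds $\eta$ with probability at most $\eta$. Since $f_i$ is modular, $f_i(S)/\tau$ is at least the total of the surviving $Y_j$. Hence $f_i(S)\ge\gamma\tau\ge\gamma\,\mathrm{OPT}$ with probability at least $1-e^{\gamma-1}-3\eta$. □
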